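\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Do}{\mathcal{D}_o}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\large\bfseries A SHORT PROOF OF UNIQUENESS FOR INFINITE HORIZON\\
HAMILTON-JACOBI EQUATIONS\\ ON ASYMPTOTICALLY NULL SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bfseries Abstract.}
Consider a bounded, locally Lipschitz control system with a compact input
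set, a continuous Lagrangian that is null at the origin, and a continuous
nonnegative discount rate. Suppose all trajectories in some open invariant
neighborhood of the origin tend to the origin. Malisoff's uniqueness theorem
says that, for Lagrangians of one sign, a locally bounded viscosity solution
of the Hamilton-Jacobi equation on the punctured neighborhood must be the
infinite horizon value function, provided it is null and continuous at the
origin. We give a short, self-contained proof, which does not need the sign
condition. Under exponential stability and conditions on the cost, we also
recover his descriptions of robust domains of attraction.

\smallskip\noindent{\bfseries Keywords.} Viscosity solutions, infinite
horizon problems, optimality principles, Zubov equation, domains of
attraction\par}

\section{Introduction}

Zubov's method \cite{Z} describes the domain of attraction of an equilibrium
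as a sublevel set of the solution of a first order equation. Camilli,
Gr\"une and Wirth \cite{CGW} carried the method over to systems
$\dot x=f(x,a)$ perturbed by inputs from a compact set $A$. The relevant
equation is then the {\em generalized Zubov equation}
\begin{equation}\label{gz}
\inf_{a\in A}\{-f(x,a)\cdot Dv(x)-g(x,a)+g(x,a)v(x)\}=0,
\end{equation}
where the cost $g$ is subject to Lipschitz and positivity conditions.
Malisoff \cite{M} weakened these conditions by studying the more general
{\em infinite horizon Hamilton-Jacobi equation}
\begin{equation}\label{hj}
\sup_{a\in A}\{-f(x,a)\cdot Dv(x)-\ell(x,a)+h(x,a)v(x)\}=0 .
\end{equation}
His main result \cite[Theorem 1]{M} concerns bounded, locally Lipschitz $f$,
continuous $h\ge0$, and continuous $\ell$ that has one sign and is null at
the origin. Let $\cG$ be an open invariant neighborhood of $0$ in which every
trajectory tends to $0$. The theorem states that a possibly discontinuous
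viscosity solution of (\ref{hj}) on $\cG\setminus\{0\}$ which is null and
continuous at $0$ equals the value function. Stability is not assumed, and
neither is any growth condition or behavior at $\partial\cG$.

The proof in \cite{M}, which is the only one we know in this generality, has
three layers. Local sub- and superoptimality principles
\cite[Lemma 2.4]{M} are imported from the proof of
\cite[Theorem III.2.32]{BCD}, and so from the uniqueness theory of finite
horizon problems. Zorn's Lemma then extends the superoptimality principle to
intervals of unit length \cite[Proposition A.2]{M}. Finally, the resulting
inputs are concatenated. The details are written for continuous solutions.
Discontinuous solutions need a further argument, as the following example
shows.

\begin{example}\label{ex}
Take $A=\{-1,+1\}$, $\ell\equiv h\equiv0$, $q=(0,1)\in\R^2$, and
$f(x,a)=\chi(x)(a,x_1^2)$, where $\chi$ is smooth with compact support,
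$\chi(0)=0$, and $\chi\equiv1$ near $q$. Let $w(q)=0$ and $w=1$ elsewhere. The
semicontinuous envelopes are $w^\star\equiv1$ and $w_\star=w$. Since
$\sup_a\{-f(q,a)\cdot p\}=|p_1|\ge0$ for all $p$, the function $w$ is a
solution of (\ref{hj}) in the sense of Definition \ref{vis} below. However,
each trajectory $\phi$ from $q$ has $\phi_2(t)>1$ for small $t>0$, because
$\phi_1$ cannot vanish on an interval. Hence $w_\star(\phi(t))=1>w_\star(q)$,
and the superoptimality inequality in \cite[Lemma 2.4(b)]{M} fails for this
$w$.
\end{example}

\begin{remark}
The example does not contradict the theorem. It shows that a proof must use
the convergence of trajectories to exclude such solutions. (The analog for
exit times in \cite[\S7.1]{M2} assumes that $w_\star$ is continuous.)
\end{remark}

This note proves the theorem starting from the definition of a viscosity
solution. The proof has the following features:
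\begin{itemize}
\item[1.]
Both optimality principles come from one minimization, taken over the closure
of a reachable set. This works at once on a time interval of prescribed
length. It replaces the first two layers above, and it uses no comparison
theorem, Zorn's Lemma, relaxed controls, or time discretization.
\item[2.]
Subtracting the two principles shows that $w^\star-w_\star$ does not decrease
along a suitable sequence of points, and this sequence tends to $0$. So $w$
is continuous. The identification of $w$ with the value function then takes a
few lines, and the sign of $\ell$ plays no role.
\end{itemize}

The ideas behind these steps have a long history. Optimality principles for
viscosity solutions go back to Lions and Souganidis \cite{LS}, and Soravia
\cite{So} proved them for semicontinuous solutions. They are usually obtained
by comparison for an auxiliary equation (cf.\ \cite{BCD} and, more recently,
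\cite{LM}), or by constructing trajectories (cf.\ \cite{CLSW}, and \cite{Su},
which also allows Lagrangians of either sign). Our penalty term is the
doubling of variables of Crandall and Lions \cite{CL}. Choosing the input
from the viscosity inequality at a nearby point is the extremal aiming of
Krasovskii and Subbotin \cite{KS} (cf.\ \cite{CLSW}). The nested balls in
Lemma \ref{chain} are a discrete version of an argument of Sontag and Wang
\cite[Lemma III.2]{SW} and of Ingalls, Sontag and Wang \cite{ISW}, whose
results are used for other purposes in \cite{M}. The final concatenation is
as in \cite{M}. For continuous solutions, positive definite costs, and no
perturbations, a direct uniqueness proof appears in \cite{LMFZ}. Our
contribution is the single minimization and the continuity argument.

In \S\ref{defs}, we fix notation and prove two lemmas. The main theorem is
proved in \S\ref{main}, using nothing else. In \S\ref{appl}, we deduce
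\cite[Theorem 2]{M} and the uniqueness statements of \cite[Corollary 4.6]{M}.
An illustration follows in \S\ref{illu}, and \S\ref{concl} concludes.

\section{Definitions and Lemmas}\label{defs}

We label the hypotheses as in \cite{M}. All but $(A_3)$ are in force from now
on, and $(A_3)$ and the function $g$ are needed only in \S\ref{appl}.
\begin{itemize}
\item[$(A_1)$] The input set $A$ is a nonempty compact metric space.
\item[$(A_2)$] The dynamics $f:\R^N\times A\to\R^N$ is continuous and
bounded, and is Lipschitz in $x$ on each ball, uniformly in $a$.
\item[$(A_3)$] $f(0,\cdot)\equiv0$.
\item[$(A_4)$] The functions $\ell:\R^N\times A\to\R$ and
$g:\R^N\times A\to[0,\infty)$ are continuous and vanish on $\{0\}\times A$.
\item[$(A_5)$] The discount rate $h:\R^N\times A\to[0,\infty)$ is continuous.
\end{itemize}
Let $\cA$ be the set of measurable {\bfseries inputs}
$\alpha:[0,\infty)\to A$, and let $\phi(\cdot,x,\alpha)$ be the
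{\bfseries trajectory} of $\dot y=f(y,\alpha)$ from $x$. By $(A_2)$, the
equation has unique solutions forward and backward in time, so each
$\phi(t,\cdot,\alpha)$ is a homeomorphism of $\R^N$. The closed ball of
radius $\rho$ about $x$ is $B_\rho(x)$. A set is {\bfseries invariant} if no
trajectory leaves it. An open invariant set containing $0$ is
{\bfseries asymptotically null} if all trajectories starting in it tend to
$0$.

The discount factor and the cost are
\begin{align*}
E(x,t,\alpha)&=\exp\Big(-\int_0^t h(\phi(s,x,\alpha),\alpha(s))\dd s\Big)
\in(0,1],\\
J(x,t,\alpha)&=\int_0^tE(x,s,\alpha)\,\ell(\phi(s,x,\alpha),\alpha(s))\dd s .
\end{align*}
Set $S(x,t,\alpha)=(\phi(t,x,\alpha),E(x,t,\alpha),J(x,t,\alpha))$, and let
$\cR_t(x)$ be the closure of $\{S(x,t,\alpha):\alpha\in\cA\}$, which is
compact. Notice that $(t,S(x,t,\alpha))$ is the solution $(t,y,m,c)$ of
\begin{equation}\label{aug}
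\dot t=1,\qquad \dot y=f(y,a),\qquad \dot m=-m\,h(y,a),\qquad
\dot c=m\,\ell(y,a)
\end{equation}
for the input $\alpha$ and the initial point $(0,x,1,0)$. Solutions of
(\ref{aug}) depend continuously on the initial point, because $y$ does and
$m$ and $c$ are obtained from $y$ by integration.

For a locally bounded function $w$, let $w_\star\le w\le w^\star$ denote its
lower and upper semicontinuous envelopes.

\begin{definition}\label{vis}
A locally bounded function $w$ on an open set $\Omega$ is a
{\bfseries solution} of $F(x,w,Dw)=0$ on $\Omega$ if for all
$\gamma\in C^1(\Omega)$:
\begin{itemize}
\item[$(C_1)$] $F(z,w_\star(z),D\gamma(z))\ge0$ at each local minimum $z$ of
$w_\star-\gamma$.
\item[$(C_2)$] $F(z,w^\star(z),D\gamma(z))\le0$ at each local maximum $z$ of
$w^\star-\gamma$.
\end{itemize}
\end{definition}

Our first lemma gives the two optimality principles. By Example \ref{ex}, the
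closure in the definition of $\cR_T(x)$ cannot be omitted.

\begin{lemma}\label{opt}
Let $w$ be a solution of (\ref{hj}) on an open set $\Omega$, and let
$x\in\Omega$ and $T>0$.
\begin{itemize}
\item[(i)] If the points $\phi(t,x,\alpha)$, for $0\le t\le T$ and
$\alpha\in\cA$, lie in a compact subset of $\Omega$, then
$w_\star(x)\ge c+m\,w_\star(y)$ for some $(y,m,c)\in\cR_T(x)$.
\item[(ii)] If $\alpha\in\cA$ and $\phi(t,x,\alpha)\in\Omega$ for
$0\le t\le T$, then $w^\star(x)\le c+m\,w^\star(y)$ for
$(y,m,c)=S(x,T,\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Set $v=w_\star$ and
$\Gamma=\{(t,y,m,c):0\le t\le T,\ (y,m,c)\in\cR_t(x)\}$. The set $\Gamma$ is
compact, since $S(x,\cdot,\alpha)$ is Lipschitz on $[0,T]$ uniformly in
$\alpha$, and $m$ has a positive lower bound on $\Gamma$. By concatenation of
inputs and continuous dependence, a solution of (\ref{aug}) that starts in
$\Gamma$ remains there until $t=T$. Choose a compact set $K\subset\Omega$
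whose interior contains the $y$-projection of $\Gamma$, and a Lipschitz
constant $L$ for $f$ on $K$.

Fix $\eta>0$. For $n\in\N$, let $(t,y,m,c,z)$ minimize the lower
semicontinuous function
\[
\Phi(t,y,m,c,z)=c+m\left[v(z)+ne^{-2Lt}\|y-z\|^2\right]-\eta t
\]
over $\Gamma\times K$. The minimum is at most $\Phi(0,x,1,0,x)=v(x)$. Since
$v$ is bounded on $K$, it follows that $n\|y-z\|^2$ is bounded independently
of $n$. We can therefore fix $n$ so large that $z$ is interior to $K$,
$\|y-z\|\le\eta$, and
\begin{equation}\label{mod}
|\ell(y,a)-\ell(z,a)|+|h(y,a)-h(z,a)|\,|v(z)|\le\eta/2\qquad\forall a\in A.
\end{equation}
Set $k=ne^{-2Lt}$ and $p=2k(y-z)$. As $z$ is a local minimum of
$v+k\|y-\cdot\|^2$, condition $(C_1)$ gives an $a\in A$ with
\begin{equation}\label{aim}
f(z,a)\cdot p+\ell(z,a)-h(z,a)v(z)\le0 .
\end{equation}
Keep $z$ fixed, and move $(t,y,m,c)$ along (\ref{aug}) with this $a$. The
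derivative of $\Phi$ at the minimum point is
\begin{equation}\label{der}
m\left[f(y,a)\cdot p+\ell(y,a)-h(y,a)v(z)-(2L+h(y,a))\,k\|y-z\|^2\right]-\eta .
\end{equation}
We have $(f(y,a)-f(z,a))\cdot p\le2Lk\|y-z\|^2$, $h\ge0$, and $m\le1$. So
(\ref{mod}) and (\ref{aim}) show that (\ref{der}) is at most $-\eta/2$. If
$t<T$, this contradicts minimality. Hence $t=T$, which gives
\[
(y,m,c)\in\cR_T(x),\qquad\|y-z\|\le\eta,\qquad c+m\,v(z)\le v(x)+\eta T .
\]
Now let $\eta\downarrow0$ along a sequence on which $(y,m,c)$ converges, and
use the lower semicontinuity of $v$.

(ii) Replace $\ell$ by $-\ell$, take $v=-w^\star$, and let $\Gamma$ be the
single arc of (\ref{aug}) from $(0,x,1,0)$ with input $\alpha$, for
$0\le t\le T$. Minimize $\Phi$ as before. This time $(C_2)$ gives (\ref{aim})
for {\em every} $a\in A$, so (\ref{der}) is at most $-\eta/2$ for every $a$.
By continuity and the compactness of $A$, the derivative of $\Phi(\cdot,z)$
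along $\Gamma$ is then negative almost everywhere near the minimum point.
Again $t=T$, and letting $\eta\downarrow0$ gives
$-J(x,T,\alpha)-E(x,T,\alpha)w^\star(\phi(T,x,\alpha))\le-w^\star(x)$, where
$J$ is the cost for the original $\ell$.
\end{proof}

The second lemma is about the dynamics alone. Let $R(x)$ be the closure of
$\{\phi(1,x,\alpha):\alpha\in\cA\}$. A {\bfseries chain} is a sequence
$x_0,x_1,\ldots$ with $x_{k+1}\in R(x_k)$ for all $k$.

\begin{lemma}\label{chain}
\begin{itemize}
\item[(i)] If $\Omega$ is open and invariant and $x\in\Omega$, then the points
$\phi(t,x,\alpha)$, for $0\le t\le1$ and $\alpha\in\cA$, lie in a compact
subset of $\Omega$.
\item[(ii)] A chain that starts in an asymptotically null set $\cG$ tends to
$0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M=\sup\|f\|$, and set $\theta(x)=e^{-L}$, where $L$ is a Lipschitz
constant for $f$ on $B_{1+2M}(x)$. Solving backward from time $t$ and applying
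Gronwall's Inequality gives
\begin{equation}\label{ball}
B_{\theta(x)\rho}(\phi(t,x,\alpha))\subseteq\phi(t,B_\rho(x),\alpha)
\qquad\forall\,t,\rho\in[0,1],\ \alpha\in\cA .
\end{equation}

(i) Choose $\rho\in(0,1]$ with $B_\rho(x)\subset\Omega$. The points in
question lie in $B_M(x)$, and by (\ref{ball}) their distance from
$\R^N\setminus\Omega$ is at least $\theta(x)\rho$.

(ii) Take any radii $\rho_k\in(0,1]$ with $B_{\rho_0}(x_0)\subset\cG$ and
$\rho_{k+1}\le\theta(x_k)\rho_k/2$. Then take any inputs $\alpha_k$ with
$\|\phi(1,x_k,\alpha_k)-x_{k+1}\|\le\rho_{k+1}$. By (\ref{ball}),
\[
B_{\rho_{k+1}}(x_{k+1})\subseteq\phi(1,B_{\rho_k}(x_k),\alpha_k).
\]
Let $\alpha(t)=\alpha_k(t-k)$ on $[k,k+1)$. The preimages of the balls
$B_{\rho_k}(x_k)$ under the homeomorphisms $\phi(k,\cdot,\alpha)$ form a
decreasing sequence of nonempty compact sets. A point $\xi$ common to all of
them satisfies
\begin{equation}\label{shadow}
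\|\phi(k,\xi,\alpha)-x_k\|\le\rho_k\le2^{-k}\qquad\forall k\ge0 .
\end{equation}
Since $\xi\in\cG$, we have $\phi(k,\xi,\alpha)\to0$, and so $x_k\to0$.
\end{proof}

\section{Uniqueness for Infinite Horizon Problems}\label{main}

The {\bfseries value function} is
$V_\infty(x)=\inf_\alpha J(x,+\infty,\alpha)$. The infimum is over the inputs
for which $J(x,t,\alpha)$ has a limit $J(x,+\infty,\alpha)$ in
$[-\infty,+\infty]$ as $t\to+\infty$. The side condition on solutions is
\begin{itemize}
\item[]\begin{itemize}
\item[$(SC_w)$] $w(x)\to w(0)=0$ as $x\to0$.
\end{itemize}
\end{itemize}

\begin{theorem}\label{thm1}
Assume the following:
\begin{itemize}
\item[(1)] $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$ hold.
\item[(2)] $\cG\subseteq\R^N$ is asymptotically null.
\item[(3)] $w:\cG\to\R$ satisfies $(SC_w)$ and is a solution of (\ref{hj}) on
$\cG\setminus\{0\}$.
\end{itemize}
Then $w$ is continuous, $J(x,+\infty,\alpha)$ exists for all $x\in\cG$ and
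$\alpha\in\cA$, and $w\equiv V_\infty$ on $\cG$.
\end{theorem}

\begin{proof}
Trajectories in $\cG$ with a constant input $a$ tend to $0$, and the limit of
a solution of an autonomous equation is an equilibrium. So $f(0,a)=0$ for all
$a$. It follows that $V_\infty(0)=0=w(0)$, and that
$\Omega=\cG\setminus\{0\}$ is invariant. By Lemma \ref{chain}(i), we can apply
Lemma \ref{opt}(i) with $T=1$ at each point of $\Omega$. Fix $x\in\Omega$.

{\em Step 1: $w$ is continuous.} Choose $(y,m,c)\in\cR_1(x)$ with
$w_\star(x)\ge c+m\,w_\star(y)$. Then $y\in\Omega\cap R(x)$. Since $w^\star$
is upper semicontinuous, the inequality of Lemma \ref{opt}(ii) extends to all
of $\cR_1(x)$, so $w^\star(x)\le c+m\,w^\star(y)$. Subtracting, and writing
$\Delta=w^\star-w_\star\ge0$, we get
\begin{equation}\label{gap}
\Delta(x)\le m\,\Delta(y)\le\Delta(y).
\end{equation}
Iteration gives a chain $x=x_0,x_1,\ldots$ in $\Omega$ with
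$\Delta(x)\le\Delta(x_k)$ for all $k$. By Lemma \ref{chain}(ii) and $(SC_w)$,
$\Delta(x_k)\to0$. So $\Delta(x)=0$. As $x$ was arbitrary,
$w_\star=w=w^\star$.

{\em Step 2: $w\le V_\infty$.} For $\alpha\in\cA$, set
\[
P(t)=J(x,t,\alpha)+E(x,t,\alpha)\,w(\phi(t,x,\alpha)).
\]
If $s\ge0$, $T>0$, $z=\phi(s,x,\alpha)$ and
$(y,m,c)=S(z,T,\alpha(s+\cdot))$, then
\begin{equation}\label{inc}
P(s+T)-P(s)=E(x,s,\alpha)\,[\,c+m\,w(y)-w(z)\,].
\end{equation}
So $P$ is nondecreasing, by Lemma \ref{opt}(ii). Also,
$P(t)-J(x,t,\alpha)\to0$, by (2) and $(SC_w)$. Therefore
$J(x,+\infty,\alpha)$ exists and equals $\lim_{t\to+\infty}P(t)\ge P(0)=w(x)$.

{\em Step 3: $w\ge V_\infty$.} Let $\eps>0$. By Lemma \ref{opt}(i) and the
continuity of $w$, we can choose $\alpha$ successively on the intervals
$[k,k+1)$, $k=0,1,\ldots$, so that the bracket in (\ref{inc}) is at most
$2^{-k-1}\eps$ for $s=k$ and $T=1$. Then
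$J(x,+\infty,\alpha)=\lim_kP(k)\le w(x)+\eps$.
\end{proof}

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{M}, which also assumes that
$\ell$ has one sign and that $f(0,a)=0$ for some $a$. The sign condition
serves there to make the costs converge. Here their convergence follows from
the monotonicity of $P$. Lagrangians that change sign are treated in
\cite[Proposition 3.6]{M}, for continuous $w$ and with relaxed controls in
both the hypothesis and the value function.
\end{remark}

\section{Domains of Attraction and Lyapunov Functions}\label{appl}

In this section we assume $(A_1)$-$(A_4)$. We call $f$ {\bfseries uniformly
locally exponentially stable (ULES)} if there are $C,\sigma,r>0$ with
$\|\phi(t,x,\alpha)\|\le C\|x\|e^{-\sigma t}$ for all $x\in B_r(0)$, $t\ge0$
and $\alpha\in\cA$. In that case, let $\tau(x)\in[0,+\infty]$ be the supremum,
over all inputs, of the first time at which the trajectory from $x$ is in
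$B_r(0)$. The {\bfseries robust domain of attraction} is
$\Do=\{x:\tau(x)<\infty\}$. Set
\[
V_L(x)=\sup_{\alpha\in\cA}\int_0^\infty
g(\phi(t,x,\alpha),\alpha(t))\dd t\in[0,+\infty].
\]
An open set is {\bfseries $g$ quasi-stable} if each trajectory that starts in
it and makes this integral finite tends to $0$. We also use the condition
\begin{equation}\label{grow}
\exists\,\tilde C,\lambda>0\ \text{ such that }\
g(x,a)\le\tilde C\|x\|^\lambda\ \text{ on } B_r(0)\times A .
\end{equation}

\subsection{The Robust Domain of Attraction}

Much of the next lemma is in \cite{CGW}. We include the proof for
completeness.

\begin{lemma}\label{dom}
If $f$ is ULES, then $\Do$ is the largest asymptotically null set. If
(\ref{grow}) also holds, then $V_L$ is locally bounded on $\Do$.
\end{lemma}

\begin{proof}
For $x\in\Do$, we have
\begin{equation}\label{decay}
\|\phi(t,x,\alpha)\|\le Cre^{-\sigma(t-\tau(x))}
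\qquad\forall\,t\ge\tau(x),\ \alpha\in\cA .
\end{equation}
So the trajectories from $x$, and hence their tails, tend to $0$ uniformly.
In particular, $\Do$ is invariant. At some time $T$, all trajectories from $x$
are in $B_{r/2}(0)$, and Gronwall's Inequality gives $\tau\le T$ near $x$.
Thus $\Do$ is open and asymptotically null, and $\tau$ is locally bounded on
it. The claim about $V_L$ follows from this bound, (\ref{grow}) and
(\ref{decay}).

If the compact set $R(x)$ lies in $\Do$, then
$\tau(x)\le1+\sup_{R(x)}\tau<\infty$. Therefore each point outside $\Do$
starts a chain that stays outside $\Do\supseteq B_r(0)$. By Lemma
\ref{chain}(ii), no such point is in an asymptotically null set.
\end{proof}

The following is \cite[Theorem 2]{M}.

\begin{theorem}\label{thm2}
Assume $(A_1)$-$(A_4)$ and (\ref{grow}), with $f$ ULES. Let $\cO$ be an open
$g$ quasi-stable set containing $0$, and let $w:\cO\to\R$ be a solution of
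\[
\inf_{a\in A}\{-f(x,a)\cdot Dw(x)-g(x,a)\}=0
\]
on $\cO\setminus\{0\}$. Suppose that $w$ is bounded below, satisfies $(SC_w)$,
and tends to $+\infty$ at each point of $\partial\cO$. Then $\cO=\Do$, and
$w\equiv V_L$ on this set.
\end{theorem}

\begin{proof}
The function $-w$ is a solution of (\ref{hj}) with $\ell=-g$ and $h\equiv0$.
By $(A_3)$, trajectories from $x\in\cO\setminus\{0\}$ never reach $0$. So as
long as they stay in $\cO$, Lemma \ref{opt}(ii) gives
\[
w_\star(x)\ge\int_0^tg(\phi(s,x,\alpha),\alpha(s))\dd s
+w_\star(\phi(t,x,\alpha)).
\]
Since $w_\star$ also tends to $+\infty$ at $\partial\cO$, they never leave
$\cO$. Since $w$ is bounded below, their total costs are finite. Hence $\cO$
is asymptotically null. Theorem \ref{thm1} gives $w\equiv V_L$ on $\cO$, and
Lemma \ref{dom} gives $\cO\subseteq\Do$. Moreover, $\partial\cO$ does not meet
$\Do$, where $V_L$ is locally bounded. A trajectory from a point of
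$\Do\setminus\cO$ would stay in $\Do$ and cross $\partial\cO$ on its way to
$0$. So $\cO=\Do$.
\end{proof}

\subsection{The Generalized Zubov Equation}

Set $\check V_L=1-e^{-V_L}$, with $e^{-\infty}=0$. The next corollary contains
the uniqueness and sublevel set statements for solutions in
\cite[Corollary 4.6]{M}. We do not revisit the other assertions made there,
such as the existence of a solution.

\begin{corollary}\label{zub}
Assume $(A_1)$-$(A_4)$, and let $w$ satisfy $(SC_w)$.
\begin{itemize}
\item[(1)] If $\cG$ is asymptotically null and $w$ is a solution of (\ref{gz})
on $\cG\setminus\{0\}$, then $w\equiv\check V_L$ on $\cG$.
\item[(2)] If $\R^N$ is $g$ quasi-stable and $w$ is a bounded solution of
(\ref{gz}) on $\R^N\setminus\{0\}$, then $w\equiv\check V_L$ on $\R^N$. If in
addition $f$ is ULES and (\ref{grow}) holds, then $\Do=w^{-1}([0,1))$.
\end{itemize}
\end{corollary}

\begin{proof}
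The function $-w$ is a solution of (\ref{hj}) with $\ell=-g$ and $h=g$. For
these data $J=E-1$, so $V_\infty=-\check V_L$. Thus (1) is a case of Theorem
\ref{thm1}.

For (2), follow the proof of Theorem \ref{thm1} for $-w$, on the invariant set
$\Omega=\R^N\setminus\{0\}$. Along each trajectory either $\phi\to0$ or
$E\to0$. So $E\,w(\phi)\to0$, and Steps 2 and 3 apply as soon as $w$ is known
to be continuous. Suppose $\Delta(x_0)>0$. Iterating (\ref{gap}) gives
$(x_{k+1},m_k,c_k)\in\cR_1(x_k)$ with
\[
\Delta(x_0)\le m_0\cdots m_{k-1}\,\Delta(x_k)\qquad\forall k\ge1 .
\]
Hence $x_k\not\to0$, and $-\sum_k\log m_k<\infty$ because $\Delta$ is bounded.
Now carry out the construction leading to (\ref{shadow}). By Gronwall's
Inequality and the uniform continuity of $g$ on compact sets, we can take the
radii so small that
\[
|\log E(z,1,\beta)-\log E(x_k,1,\beta)|\le2^{-k}
\qquad\forall z\in B_{\rho_k}(x_k),\ \beta\in\cA .
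\]
We can then take $\alpha_k$ so that also
$|\log E(x_k,1,\alpha_k)-\log m_k|\le2^{-k}$. The integral of $g$ along
$\phi(\cdot,\xi,\alpha)$ is then at most $4-\sum_k\log m_k$, so this
trajectory tends to $0$. By (\ref{shadow}), $x_k\to0$, which is a
contradiction.

Finally, $w^{-1}([0,1))=\{V_L<\infty\}$ is open, since $w$ is continuous. It
is invariant, since $V_L$ does not increase along trajectories, and so it is
asymptotically null, by quasi-stability. Under the additional hypotheses,
Lemma \ref{dom} gives both inclusions between this set and $\Do$.
\end{proof}

\section{An Illustration}\label{illu}

Take $N=1$, $A=[-1,+1]$, and $f(x,a)=-x+ax^2$ for $|x|\le1$, extended so that
$(A_2)$ holds (cf.\ \cite[Example 1.1]{M}). The set $\cG=(-1,+1)$ is
asymptotically null, because $\frac{\mathrm d}{\mathrm dt}|x|\le-|x|(1-|x|)$
there. With $h\equiv0$ and the sign-changing Lagrangian $\ell(x,a)=x$,
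equation (\ref{hj}) reads
\[
xv'(x)+x^2|v'(x)|-x=0 .
\]
The function $w(x)=\log(1+x)$ is a classical solution on $\cG$, and it is not
bounded below. By Theorem \ref{thm1}, it is the value function, and no other
solution on $\cG\setminus\{0\}$, continuous or not, satisfies the side
condition.

\section{Conclusion}\label{concl}

We reduced the uniqueness theorem of \cite{M} to a minimization over a closed
reachable set and an intersection of nested balls. The argument covers
discontinuous solutions, variable discount rates, and Lagrangians that change
sign. Both lemmas use the local Lipschitz continuity of $f$, so the
non-Lipschitz dynamics allowed in \cite{Su} are outside its scope.

\begin{thebibliography}{99}\footnotesize

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta, {\em Optimal Control and
Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}, Birkh\"auser,
Boston, 1997.

\bibitem{CGW} F. Camilli, L. Gr\"une and F. Wirth, A generalization of
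Zubov's method to perturbed systems, {\em SIAM J. Control Optim.} 40 (2001),
496--515.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski,
Qualitative properties of trajectories of control systems: a survey, {\em J.
Dynam. Control Systems} 1 (1995), 1--48.

\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of
Hamilton-Jacobi equations, {\em Trans. Amer. Math. Soc.} 277 (1983), 1--42.

\bibitem{ISW} B. Ingalls, E. D. Sontag and Y. Wang, An infinite-time
relaxation theorem for differential inclusions, {\em Proc. Amer. Math. Soc.}
131 (2003), 487--499.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, {\em Game-Theoretical
Control Problems}, Springer, New York, 1988.

\bibitem{LM} A. C. Lai and M. Motta, A converse Lyapunov-type theorem for
control systems with regulated cost, arXiv:2305.19670.

\bibitem{LS} P.-L. Lions and P. E. Souganidis, Differential games, optimal
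control and directional derivatives of viscosity solutions of Bellman's and
Isaacs' equations, {\em SIAM J. Control Optim.} 23 (1985), 566--583.

\bibitem{LMFZ} J. Liu, Y. Meng, M. Fitzsimmons and R. Zhou, Physics-informed
neural network Lyapunov functions: PDE characterization, learning, and
verification, arXiv:2312.09131.

\bibitem{M} M. Malisoff, Further results on Lyapunov functions and domains of
attraction for perturbed asymptotically stable systems, arXiv:math/0311267.

\bibitem{M2} M. Malisoff, Bounded-from-below solutions of the Hamilton-Jacobi
equation for optimal control problems with exit times: vanishing Lagrangians,
eikonal equations, and shape-from-shading, arXiv:math/0311269.

\bibitem{SW} E. D. Sontag and Y. Wang, New characterizations of
input-to-state stability, {\em IEEE Trans. Automat. Control} 41 (1996),
1283--1294.

\bibitem{So} P. Soravia, Optimality principles and representation formulas
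for viscosity solutions of Hamilton-Jacobi equations. I. Equations of
unbounded and degenerate control problems without uniqueness, {\em Adv.
Differential Equations} 4 (1999), 275--296.

\bibitem{Su} H. J. Sussmann, Uniqueness results for the value function via
direct trajectory-construction methods, {\em Proc. 42nd IEEE Conference on
Decision and Control}, 2003.

\bibitem{Z} V. I. Zubov, {\em Methods of A. M. Lyapunov and Their
Application}, Noordhoff, Groningen, 1964.

\end{thebibliography}

\end{document}
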